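# Causal Inference with Vanishing Covariate Loadings via Bernoulli Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy covariates can replace a latent confounder when they contain enough information to reconstruct it. This requires the squared covariate loadings to have a divergent sum. We ask how fast the loadings may vanish if the goal is only to estimate the average treatment effect in a linear outcome model. Under polynomial or exponential decay, we attain the rate $N^{-1/2+\varepsilon}$ with unknown loadings, mixed data types and missing values. For one confounder and binary covariates with loadings $\exp(-\kappa^j)$, we determine the exact minimax exponent. It equals $1/2$ if and only if $\kappa\le 2$, and it has a second transition at $\kappa=(3+\sqrt5)/2$. The exact rate $N^{-1/2}$ depends on the arithmetic of the loadings. When they are known, it is attainable if and only if their Bernoulli convolution has a density whose reciprocal is integrable on some interval. For polynomially vanishing loadings, it is attainable even when they are unknown.

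## 1 Introduction

Observational studies often have to adjust for a confounder that is seen only through noisy measurements. A study of the return to schooling, for instance, may have answers to test questions in place of ability. Kallus, Mao and Udell [1] proposed to collect many such covariates, reconstruct the confounders by exponential family matrix factorization, and adjust for the reconstruction. Their Corollary 1.1 supports this proposal under additive noise: regression bias disappears as covariates accumulate, unless the loadings $V_j$ vanish too quickly. With one confounder, the condition is $\sum_j V_j^2=\infty$.

An investigator who collects the best measurements first should expect the later ones to be weaker. Once the squared loadings are summable, even infinitely many covariates leave the confounder uncertain. With additive noise, one covariate can still serve as an instrument for another. That argument fails for binary covariates, whose means are nonlinear in the confounder. We therefore ask how fast the loadings may vanish before the average treatment effect (ATE) becomes hard to estimate.

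We first show that very fast decay is nearly harmless. A weak covariate is almost linear in the confounders, and products of weak covariates can cancel the remaining nonlinearity. A ridge estimator built from these products attains the rate $N^{-1/2+\varepsilon}$ under polynomial or exponential decay (Theorem 2). It allows any fixed number of confounders and needs only the orders of magnitude of the loadings.

We then locate the limit of this phenomenon for one confounder and binary covariates. Nearly parametric rates survive up to the doubly exponential decay $\exp(-2^j)$, and we find the exact minimax exponent beyond it (Theorem 3). Knowing the loadings does not improve the exponent.

Finally, we determine when the factor $N^\varepsilon$ can be removed (Theorems 4 and 5). The answer depends on the law of the random series $\sum_j\pm V_j$, and it is not monotone in the strength of the covariates. Known loadings $2^{-j}$ allow root-$N$ estimation, whereas the larger loadings $((\sqrt5-1)/2)^j$ do not.

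**Related work.** Agarwal and Singh [2] and Feng [3] extend the approach of [1] to semiparametric inference and nonlinear factor models, and Williams [4] studies many binary proxies. In these works the proxies become increasingly informative about each subject. Approximate identification with discrete responses is studied by Dhaene and Weidner [5], Davezies et al. [6], and Cui and Xu [7].

The closest work is by Beyhum et al. [8]. In a panel model with known likelihood, they observe that average effects can be estimated consistently even when individual effects cannot. Their sufficient condition replaces a divergent sum of squares by a divergent sum of absolute values. Its analogue here is $\sum_j|V_j|=\infty$. Our results cover summable and unknown loadings and come with matching lower bounds.

Our first estimator adapts the bridge functions of proximal causal inference [9, 10]. We construct approximate bridges instead of assuming exact ones. The identity (4) below is a form of the Dutch identity [11] and Tweedie's formula [12]. The condition in Theorem 4 comes from Hamza's closability criterion for Dirichlet forms [13, §3.1]. The series behind the threshold $\kappa=2$ also appears in the classical capacity criterion for Cantor sets [14, §5.3].

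**Notation.** Write $[n]=\{1,\dots,n\}$ and $\sigma(z)=1/(1+e^{-z})$. The $r$th singular value of a matrix $M$ is $\sigma_r(M)$. For a finite index set $A$, put $X^A=\prod_{j\in A}X_j$. A *multilinear function* of the covariates in $W$ is a linear combination of the $X^A$ with $A\subset W$. For such a function, or for a polynomial, $\|\cdot\|$ is the Euclidean norm of the coefficients.

## 2 Causal inference with vanishing loadings

We first state the model and show that reconstructing the confounder fails. We then describe the estimator.

### 2.1 Problem formulation

There are $N$ i.i.d. subjects. Each has a latent confounder $U\in\mathbb R^r$, a treatment $T\in\{0,1\}$, an outcome $Y$ and covariates $X=(X_1,X_2,\dots)$. We allow an infinite sequence of covariates, so our lower bounds hold however many are collected. Fix $r$ and a large constant $K$. For $r=1$, any $K\ge20$ will do.

**Assumption 1 (Linear outcome and overlap).** The law $G$ of $(U,T,Y)$ satisfies
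$$\mathbb E[Y\mid U,T]=\alpha_0+\alpha^\top U+\tau T,\qquad \mathbb E\,e^{(\|U\|^2+Y^2)/K}\le2 .$$
Moreover, $\mathbb P(U\in A,\,T=t)\ge \operatorname{vol}(A)/K$ for $t=0,1$ and all Borel subsets $A$ of the unit ball.

Let $\mathcal G$ be the class of these laws. Under unconfoundedness given $U$, the ATE is $\tau$. Compared with [1], we allow an intercept, non-Gaussian confounders, and errors whose law depends on $(U,T)$. Our minimax lower bounds have Gaussian $U$, but they use the other two freedoms.

**Assumption 2 (Measurement noise and missing values).** Given $U$, the covariates are independent of each other and of $(T,Y)$, with
$$\mathbb E[X_j\mid U]=\mu_j(V_j^\top U),\qquad \mathbb E[X_j^2\mid U]\le Ce^{C|V_j^\top U|}.$$
The $\mu_j$ belong to a finite set of smooth functions with $\mu'(0)\ne0$ and $|\mu^{(l)}(z)|\le C_le^{C|z|}$ for all $l\ge0$. Each entry is observed with a fixed probability $q>0$, independently of everything else.

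This covers any mixture of Gaussian, Poisson and Bernoulli covariates with natural parameter $V_j^\top U$. We call the covariates *binary* if $X_j\in\{\pm1\}$ and $\mathbb P(X_j=x\mid U)=\sigma(xV_j^\top U)$, as in [1].

**Assumption 3 (Vanishing loadings).** There is a positive increasing sequence $L_j\to\infty$ with $L_{j+1}/L_j\to\kappa\in[1,\infty)$, and an integer $R$, such that
$$\|V_j\|=e^{-(1+o(1))L_j},\qquad \sigma_r\big([V_j,\dots,V_{j+R-1}]\big)=e^{-(1+o(1))L_j}.$$

For $r=1$ the second condition is automatic. For $r\ge2$ it requires nearby covariates to measure every direction, and it forces $\kappa=1$. The decays $j^{-a}$, $e^{-aj}$ and $\exp(-j^a)$ all have $\kappa=1$.

The loadings stay fixed as $N$ grows. An estimator *attains the rate* $a_N$ if
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{G\in\mathcal G}\mathbb P(|\hat\tau-\tau|>Ma_N)=0 .$$

### 2.2 Vanishing loadings and bias

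When the squared loadings are summable, no preprocessing of the covariates alone removes the regression bias.

**Proposition 1.** *Let $r=1$ and let the covariates be binary with $\sum_jV_j^2<\infty$. There is a $G\in\mathcal G$ with $\tau=0$ such that, for every square-integrable vector of features $f(X)$, the coefficient of $T$ in the population regression of $Y$ on $(1,f(X),T)$ is at least $2/(\pi^2+\sum_jV_j^2)$.*

### 2.3 Estimation from weak covariates

Choose a finite block $W$ of weak covariates. The first $n_N=\min\{\lfloor\log\log N\rfloor,\ \min W-1\}$ covariates serve as instruments. Let $\hat{\mathbb E}$ average over the subjects whose covariates in $W\cup[n_N]$ are all observed. Over multilinear functions $\psi,\chi_0,\chi_1$ of the covariates in $W$, minimize
$$\sum_{t=0,1}\sum_{A\subset[n_N]}\Big(\hat{\mathbb E}\big[1\{T=t\}X^A(\psi Y-\chi_t)\big]\Big)^2+(\hat{\mathbb E}\psi-1)^2+\frac{\|\psi\|^2+\|\chi_0\|^2+\|\chi_1\|^2}{N}. \tag{1}$$
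The estimator is
$$\hat\tau=\hat{\mathbb E}[\hat\chi_1-\hat\chi_0]. \tag{2}$$
Problem (1) is a ridge regression. It uses neither the loadings nor the functions $\mu_j$. The sequence $(L_j)$ enters only through the choice of $W$.

## 3 Theoretical guarantee

We first give a condition on $W$ under which (2) is accurate. We then verify the condition and show that the resulting exponents are optimal. All proofs are in Appendix A.

**Definition 1.** The block $W$ carries a *$(\delta,B)$-bridge* if there are multilinear functions $\psi$ and $\chi$ of its covariates, with values in $\mathbb R$ and $\mathbb R^r$, such that $\|\psi\|+\|\chi\|\le B$ and, for all $G\in\mathcal G$,
$$\mathbb E\psi\ge\tfrac12,\qquad \mathbb E\big\|U\,\mathbb E[\psi\mid U]-\mathbb E[\chi\mid U]\big\|^2\le\delta^2 .$$

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $W=W_N$ has bounded size, that $\max_{j\in W}\|V_j\|\le N^{-\eta}$ for some fixed $\eta>0$, and that $W$ carries a $(\delta_N,B_N)$-bridge. Then (2) attains the rate $N^\varepsilon(\delta_N+B_N/\sqrt N)$ for every $\varepsilon>0$.*

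For example, one binary covariate with scalar loading $2v$ carries the bridge $\psi=1$, $\chi=X_j/v$. Here $\delta$ is of order $v^2$ and $B$ is of order $1/v$, which gives $N^{-1/3}$ at best. Larger blocks reduce $\delta$ at little cost in $B$.

**Theorem 2.** *Let Assumptions 1–3 hold with $\kappa=1$. For every $\gamma<1/2$, the estimator (2) attains the rate $N^{-\gamma}$ with a block that depends only on $N$, $\gamma$, $R$ and $(L_j)$.*

For the rest of this section, $r=1$ and the covariates are binary. Define
$$\gamma(\kappa)=\begin{cases}\dfrac12, & 1\le\kappa\le2,\\[2mm] \dfrac{2\kappa-1}{\kappa^2+2\kappa-2}, & 2\le\kappa\le\dfrac{3+\sqrt5}{2},\\[3mm] \dfrac{\kappa}{\kappa^2-\kappa+2}, & \kappa\ge\dfrac{3+\sqrt5}{2}.\end{cases}$$

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) For every $\gamma<\gamma(\kappa)$, the estimator (2) attains the rate $N^{-\gamma}$ with a block that depends only on $N$, $\gamma$ and $(L_j)$.*

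*(b) If $\kappa>2$, assume also that $|V_{j+1}|\le|V_j|/4$ for all $j$. Then no estimator attains the rate $N^{-\gamma}$ for any $\gamma>\gamma(\kappa)$, even with known loadings and no missing values.*

The extra condition in (b) is automatic for large $j$, and it holds for all $j$ when $V_j=\exp(-\kappa^j)$. The threshold arises as follows. Adding a stronger covariate to a block doubles the number of response patterns, but the logarithm of its loading is smaller by a factor $\kappa$. The accuracy of the bridge is therefore governed by $\sum_i(2/\kappa)^i$, which diverges exactly when $\kappa\le2$.

We now turn to the exact rate $N^{-1/2}$.

**Definition 2.** Put $v_j=V_j/2$ and suppose $\sum_jv_j^2<\infty$. The *Bernoulli convolution* $\nu$ of the loadings is the law of $S=\sum_jv_jX_j$ when the $X_j$ are independent fair signs. We write $h$ for the density of its absolutely continuous part, with $1/0=\infty$.

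**Theorem 4.** *Let Assumptions 1–2 hold with $q=1$ and known square-summable loadings. The rate $N^{-1/2}$ is attainable if and only if*
$$\int_I\frac{ds}{h(s)}<\infty\quad\text{for some nonempty open interval } I. \tag{3}$$

A somewhat smoother $\nu$ makes it unnecessary to know the loadings.

**Theorem 5.** *Let Assumptions 1–2 hold with $q=1$. Suppose that a known infinite subfamily of covariates, relabelled $1,2,\dots$, has $0<|v_j|\le K_0j^{-3}$ for a known $K_0$. Suppose also that it splits into two groups, each of whose Bernoulli convolutions has a $C^2$ density and an interval as its support. Then the rate $N^{-1/2}$ is attainable without knowing the loadings.*

Theorem 5 uses a minimum distance estimator, whose computation we do not study.

## 4 Examples

We now apply Theorems 4 and 5 to polynomial and geometric loadings. Theorem 2 gives the rate $N^{-1/2+\varepsilon}$ in all these cases. Recall that a *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates lie inside the unit circle.

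**Corollary 1.** *Let $r=1$ and $q=1$, with binary covariates.*

*(a) If $cj^{-a}\le|V_j|\le Cj^{-a}$ for known $a,c,C>0$, then the rate $N^{-1/2}$ is attainable with unknown loadings.*

*(b) If $V_j=\lambda^j$, the following holds.*

| Ratio $\lambda$ | Rate $N^{-1/2}$ |
|---|---|
| $0<\lambda<1/2$ | unattainable, even with known loadings |
| $1/\lambda$ a Pisot number in $(1,2)$ | unattainable, even with known loadings |
| $\lambda=2^{-1/k}$, $k=1,2,\dots$ | attainable with known loadings |
| almost every $\lambda\in(2^{-1/2},1)$ | attainable with known loadings |
| $\lambda=2^{-1/8}$, and almost every $\lambda<1$ close enough to $1$ | attainable with unknown loadings |

The golden ratio and the real root of $x^3=x+1$ are Pisot numbers. So with known loadings, the answer alternates between yes and no along $\lambda=0.5,\ 0.618\ldots,\ 0.707\ldots,\ 0.754\ldots$, although every loading increases at each step.

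## 5 Conclusion

Estimating a treatment effect needs far less than reconstructing the confounder. For binary covariates and one confounder, reconstruction fails once the loadings decay polynomially faster than $j^{-1/2}$. Nearly parametric estimation continues up to $\exp(-2^j)$, and the exact parametric rate is governed by a Bernoulli convolution.

We have not determined the threshold for several confounders, or a necessary and sufficient condition for the exact rate with unknown loadings. Our lower bounds also do not cover the smaller model with errors independent of $(U,T)$, where the outcome is itself a continuous measurement of $U$.

## References

[1] N. Kallus, X. Mao and M. Udell. Causal inference with noisy and missing covariates via matrix factorization. arXiv:1806.00811, 2018.

[2] A. Agarwal and R. Singh. Causal inference with corrupted data: Measurement error, missing values, discretization, and differential privacy. arXiv:2107.02780, 2021.

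[3] Y. Feng. Causal inference in possibly nonlinear factor models. arXiv:2008.13651, 2020.

[4] B. Williams. Identification of a nonseparable model under endogeneity using binary proxies for unobserved heterogeneity. *Quantitative Economics* 10, 2019.

[5] G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

[6] L. Davezies, X. D'Haultfœuille and L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.

[7] C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.

[8] J. Beyhum, G. Dhaene, C. Pakel and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

[9] W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 2018.

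[10] N. Kallus, X. Mao and M. Uehara. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021.

[11] P. Holland. The Dutch identity: A new tool for the study of item response models. *Psychometrika* 55, 1990.

[12] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106, 2011.

[13] M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 1994.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[16] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] P. Erdős. On a family of symmetric Bernoulli convolutions. *American Journal of Mathematics* 61, 1939.

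[18] P. Erdős. On the smoothness properties of a family of Bernoulli convolutions. *American Journal of Mathematics* 62, 1940.

[19] B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Mathematics* 142, 1995.

## A Proofs

Constants $c,C>0$ may depend on $K$, $r$, the data types, the loading sequence and fixed tuning parameters. They never depend on $N$ or $G$. Put $c_t=\alpha_0+\tau t$. Assumption 1 gives $\mathbb E[1\{T=t\}P(U)^2]\ge c\|P\|^2$ for polynomials $P$ of bounded degree. In particular, $c_0$, $c_1$ and $\alpha$ are bounded over $\mathcal G$.

Consider binary covariates with $r=1$ and square-summable loadings. Let $\mathbb E_0$ denote expectation under fair signs, and put $Z(u)=\prod_j\cosh(v_ju)\ge1$. Given $U=u$, the law of $X$ has density $e^{uS}/Z(u)$ with respect to fair signs. This is immediate for finitely many covariates, and the finite likelihood ratios form an $L^2$-bounded martingale. Define the entire functions
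$$F_t(s)=\mathbb E\big[1\{T=t\}e^{sU}/Z(U)\big],\qquad M_t=c_tF_t+\alpha F_t' .$$
Then
$$\mathbb E[1\{T=t\}g(X)]=\mathbb E_0[g(X)F_t(S)],\qquad \mathbb E[1\{T=t\}Yg(X)]=\mathbb E_0[g(X)M_t(S)]. \tag{4}$$
We write $S_W$ and $Z_W$ for the sum and product restricted to a block $W$.

### A.1 Vanishing loadings and bias

*Proof of Proposition 1.* Let $U$ have density $\frac12\cos^2(\pi u/4)$ on $[-2,2]$. Let $\mathbb P(T=1\mid U)=\frac12+\frac U8$ and $Y=U$. This law is in $\mathcal G$ and has $\tau=0$.

Let $\tilde U$ and $\tilde T$ be the residuals of $U$ and $T$ after projection on $(1,f(X))$. The coefficient of $T$ is
$$\frac{\mathbb E[T\tilde U]}{\mathbb E\tilde T^2}=\frac{\mathbb E\tilde U^2}{8\,\mathbb E\tilde T^2}\ge\frac12\,\mathbb E\operatorname{Var}(U\mid X).$$
The van Trees inequality [15] bounds the Bayes risk below by the reciprocal of the prior information plus the mean Fisher information. The prior information is $\pi^2/4$, and $X_j$ contributes at most $V_j^2/4$. Applying the inequality to the first $p$ covariates and letting $p\to\infty$ gives $\mathbb E\operatorname{Var}(U\mid X)\ge4/(\pi^2+\sum_jV_j^2)$. ∎

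### A.2 Proof of Theorem 1

*Proof of Theorem 1.* Write $a_N\lesssim b_N$ if $a_N=O_{\mathbb P}(N^\varepsilon b_N)$ for every $\varepsilon>0$, uniformly over $\mathcal G$. Put $\rho=\delta_N+B_N/\sqrt N$. Since the loadings are nonzero, $\min W\to\infty$, and hence $n_N\to\infty$.

Stack the coefficients of $(\psi,\chi_0,\chi_1)$ in a vector $\beta$. The objective (1) has the form $\|\hat H\beta-e\|^2+\|\beta\|^2/N$ for a coordinate vector $e$, and $\hat\tau=\hat\ell^\top\hat\beta$. There are $O(2^{n_N})$ entries in $\hat H$ and $\hat\ell$. With probability tending to one, they average over $N^{1-o(1)}$ subjects. Each summand has second moment at most $e^{Cn_N^2}=N^{o(1)}$. So their population versions satisfy
$$\|\hat H-H\|+\|\hat\ell-\ell\|\lesssim N^{-1/2}. \tag{5}$$
By conditional independence, the coordinates of $H\beta-e$ are $\mathbb E\psi-1$ and the numbers $\mathbb E[1\{T=t\}X^Ag_t(U)]$, where
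$$g_t(u)=(c_t+\alpha^\top u)\,\mathbb E[\psi\mid U=u]-\mathbb E[\chi_t\mid U=u].$$

From the bridge $(\psi,\chi)$, form the coefficient vector $\beta^*$ of
$$(\psi,\ c_0\psi+\alpha^\top\chi,\ c_1\psi+\alpha^\top\chi)/\mathbb E\psi .$$
Then $\|\beta^*\|\le CB_N$, and Cauchy–Schwarz gives $\|H\beta^*-e\|\lesssim\delta_N$. Comparing the objective at $\hat\beta$ and $\beta^*$, and using (5), yields
$$\|\hat\beta\|\lesssim\rho\sqrt N,\qquad\|H\hat\beta-e\|\lesssim\rho .$$

Now let $g_t$ correspond to $\hat\beta$, and take expectations over a fresh subject. Fix an integer $d\ge1/(2\eta)$. For $A\subset W$, the function $\prod_{j\in A}\mu_j(V_j^\top u)$ is within $CN^{-\eta d}e^{C\|u\|}$ of its Taylor polynomial of degree $d-1$. Hence there are polynomials $P_t$ of degree at most $d$ with
$$\sup_u e^{-C\|u\|}|g_t(u)-P_t(u)|\le C\|\hat\beta\|N^{-1/2}\lesssim\rho .$$
Lemma 1 below gives $\|P_t\|\lesssim\rho$, so $|\mathbb Eg_t(U)|\lesssim\rho$. Finally,
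$$\mathbb E[g_1(U)-g_0(U)]=\tau\,\mathbb E\hat\psi-\ell^\top\hat\beta .$$
Since $|\mathbb E\hat\psi-1|\lesssim\rho$ and $|(\hat\ell-\ell)^\top\hat\beta|\lesssim\rho$, we obtain $|\hat\tau-\tau|\lesssim\rho$. ∎

**Lemma 1.** *Under Assumptions 1–3, for every $d$ there are $n_0$ and $C$ such that, for $t=0,1$ and all polynomials $P$ of degree at most $d$,*
$$\|P\|\le C\max_{A\subset[n_0]}\big|\mathbb E[1\{T=t\}X^AP(U)]\big| .$$

*Proof.* Let $\Gamma_j$ have rows $\mu_i'(0)V_i^\top$ for $j\le i<j+R$. Using its pseudoinverse, define
$$\xi_j=\Gamma_j^+\,\big(X_i-\mu_i(0)\big)_{j\le i<j+R}\in\mathbb R^r. \tag{6}$$
Assumption 3 and Taylor's theorem give
$$\|\mathbb E[\xi_j\mid U=u]-u\|\le e^{-(1-o(1))L_j}e^{C\|u\|}.$$
For a monomial $u^a$ of degree $l\le d$, define $\xi^a$ by taking its $l$ factors from $\xi_j,\xi_{j+R},\dots,\xi_{j+(l-1)R}$ in turn. These vectors use disjoint covariates. So $\xi^a$ is multilinear and its conditional mean factorizes.

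Replace each $u^a$ in $P$ by $\xi^a$, and call the result $P^{[j]}$. As $j\to\infty$,
$$|\mathbb E[P^{[j]}\mid U=u]-P(u)|\le o(1)\|P\|e^{C\|u\|}.$$
Fix $j$ so large that $\mathbb E[1\{T=t\}P^{[j]}P(U)]\ge c\|P\|^2$ for all $P$ and $G$. The coefficients of $P^{[j]}$ are at most $C\|P\|$. The claim follows with $n_0=j+dR$. ∎

### A.3 Proof of Theorem 2

*Proof of Theorem 2.* Choose $\eta>0$ with $2\eta<1/2-\gamma$, and an integer $d\ge1/(4\eta)$. Put $v=N^{-2\eta}$. Let $j$ be the first index with $L_j\ge2\eta\log N$, and let $W=\{j,\dots,j+dR-1\}$. Because $\kappa=1$, all loadings in $W$ have norm $vN^{o(1)}\le N^{-\eta}$.

Take the statistics $\xi^a$ built from (6), with $1\le|a|\le d$. The coefficients of $v^{|a|}\xi^a$ are at most $N^{o(1)}$. As a function of $z=vu$, its conditional mean equals $z^a$ plus terms of higher degree. Its Taylor coefficients up to degree $d$ are at most $N^{o(1)}$, and the remainder is at most $N^{o(1)}v^{d+1}e^{C\|u\|}$.

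These Taylor coefficients form a triangular matrix of fixed size with unit diagonal. Its inverse therefore has entries at most $N^{o(1)}$. So some vector of linear combinations of the $v^{|a|}\xi^a$ has coefficients at most $N^{o(1)}$ and conditional mean $z$, up to a remainder of the same order.

Divide this vector by $v$ to obtain $\chi$, and take $\psi=1$. This is a bridge with $\delta_N=v^dN^{o(1)}$ and $B_N=v^{-1}N^{o(1)}$. Hence $\delta_N+B_N/\sqrt N\le N^{-1/2+2\eta+o(1)}$, and Theorem 1 applies. ∎

### A.4 Proof of Theorem 3

By changing the signs of covariates, we may assume $v_j>0$. Put $\omega_k=\sum_{i=0}^{k-1}(2/\kappa)^i$. For $\kappa>2$, its limit is $\omega=\kappa/(\kappa-2)$, and direct calculation gives
$$\gamma(\kappa)=\frac12\min\Big\{\frac{2\omega}{2\omega+\kappa-1},\ \frac{3\omega+1}{3\omega+1+\kappa}\Big\}. \tag{7}$$

*Proof of Theorem 3(a).* Theorem 2 covers $\kappa=1$, so let $\kappa>1$. For fixed $k$ and $J\to\infty$, Lemma 3(a) gives a bridge with
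$$\delta=e^{-(2\omega_k+o(1))L_J},\qquad B=e^{(1+o(1))L_J}. \tag{8}$$
When $\kappa>2$, Lemma 3(b) gives a bridge with
$$\delta=e^{-(3\omega_k+1+o(1))L_J},\qquad B=e^{(\kappa-1+o(1))L_J}. \tag{9}$$
We will take $L_J$ of order $\log N$. The loadings in the block are then polynomially small in $N$, as Theorem 1 requires.

Suppose $\kappa\le2$, so that $\omega_k\ge k$. For small $\eta>0$, take $k\ge1/\eta$ and let $J$ be the first index with $L_J\ge\eta\log N$. Then (8) gives $\delta+B/\sqrt N\le N^{-1/2+2\eta+o(1)}$.

Suppose $\kappa>2$. Fix $\gamma'\in(\gamma,\gamma(\kappa))$ and put $b=(1/2-\gamma')\log N$. Let $J$ be the last index with $L_J\le b$, so that $L_J\ge(1-o(1))b/\kappa$. Use (8) if $(\kappa-1)L_J>b$, and use (9) otherwise. In both cases $B/\sqrt N\le N^{-\gamma'+o(1)}$, and
$$\log\frac1\delta\ge(1-o(1))\,b\,\min\Big\{\frac{2\omega_k}{\kappa-1},\ \frac{3\omega_k+1}{\kappa}\Big\}.$$
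By (7), the right side exceeds $\gamma'\log N$ for a large enough fixed $k$. Theorem 1 completes the proof. ∎

*Proof of Theorem 3(b).* With $\zeta=0$, the two laws in Lemma 4 have $\chi^2$ divergence $O(\theta^2)$ even when $U$ is observed. This rules out $\gamma>1/2$.

Now let $\kappa>2$. Apply Lemma 2 to the block $[J]$, with $n=2^J$ and $m\in\{2,3\}$. For some $\kappa'>2$ we have $L_{J-i}\le C\kappa'^{-i}L_J$. Hence $n\log n=o(L_J)$, and dominated convergence gives $\Pi=e^{-(\omega+o(1))L_J}$.

Let $\varphi$ be the density of a sum of $l=3n+1$ independent uniform variables on $[-1/l,1/l]$. It is supported in $[-1,1]$, is of class $C^{3n-1}$, and satisfies $|\varphi^{(i)}|\le l^{i+1}$ for $i<3n$. Its Laplace transform is
$$\hat\varphi(s)=\Big(\frac{\sinh(s/l)}{s/l}\Big)^{l},$$
which tends to $1$ uniformly on bounded subsets of $\mathbb C$.

With $F$ as in Lemma 4, let $P$ be the interpolant from Lemma 2 of the functions
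$$g_a(s)=-\frac1{\hat\varphi(s)}\int_a^sF .$$
They are bounded by $Cv_J$ on their discs. Put $\zeta=Z\cdot P(-\partial_u)\varphi$. Integration by parts shows that the function $D$ in Lemma 4 equals $P\hat\varphi$. Lemma 2 gives
$$\|\zeta\|_\infty\le C^nl^{\,l}v_J^{2-m}\Pi^{-m}=e^{(m\omega+m-2+o(1))L_J}.$$

On the disc around $a$, the function $D(s)+\int_a^sF$ is bounded by $C^nv_J$ and has a zero of order $m$ at $a$. Every point in the support of $\nu$ lies within $\frac43v_{J+1}\le v_J/3$ of a node. Cauchy's estimates therefore give, on this support,
$$|D|\le C^nv_{J+1},\qquad|D'+F|\le C^n(v_{J+1}/v_J)^{m-1}.$$
Thus $\mathcal E(\zeta)^{1/2}\le e^{-(b_m-o(1))L_J}$, where $b_2=\kappa-1$ and $b_3=\min\{\kappa,2\kappa-2\}=\kappa$.

Put $a_m=m\omega+m-2$. Lemma 4 applies along sequences
$$\theta_J=e^{-(a_m+o(1))L_J},\qquad N_J=e^{2(a_m+b_m+o(1))L_J}.$$
At sample size $N_J$, every estimator has error at least $N_J^{-a_m/(2a_m+2b_m)-o(1)}$ with probability at least $1/3$ under some $G$. The exponents for $m=2$ and $m=3$ are the two in (7). ∎

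**Lemma 2 (Hermite interpolation).** *Let $W$ be a block of consecutive indices ending at $J$, with $v_{j+1}\le v_j/4$ within $W$ and $v_J\le1$. Call the $n=2^{|W|}$ values of $S_W$ nodes, and put*
$$Q(s)=\prod_{a}(s-a),\qquad\Pi=\prod_{j\in W}v_j^{2^{J-j}},$$
*where $a$ runs over the nodes. On the complex disc $|s-a|\le v_J$,*
$$3^{-n}\Pi\le|Q(s)/(s-a)|\le4^n\Pi. \tag{10}$$
*Let $m\in\{2,3\}$, and let $g_a$ be analytic and bounded by $M$ on this disc. There is a polynomial $P$ of degree less than $mn$ such that $P-g_a$ vanishes to order at least $m$ at each $a$. It is bounded by $C^nM$ on every disc, and the absolute values of its coefficients sum to at most $C^nMv_J^{1-m}\Pi^{-m}$.*

*Proof.* Exactly $2^{J-j}$ nodes have a sign pattern that first differs from that of $a$ at index $j$. Their distance from $a$ is between $\frac43v_j$ and $\frac83v_j$. Their distance from any point of the disc is therefore between $v_j/3$ and $4v_j$, which proves (10).

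Let $\sum_{i=1}^mp_{a,i}(s-a)^{-i}$ be the principal part of $g_a/Q^m$ at $a$. Integrating over the boundary of the disc gives
$$|p_{a,i}|\le C^nMv_J^{i-m}\Pi^{-m}. \tag{11}$$
The required polynomial is $P=Q^m\sum_{a,i}p_{a,i}(s-a)^{-i}$. On each boundary circle, $|Q|\le4^nv_J\Pi$ and all nodes are at distance at least $v_J/3$. So $|P|\le C^nM$ there, and also inside by the maximum principle. The coefficient bound follows from (11), since the absolute coefficients of $Q^m/(s-a)^i$ sum to at most $C^n$. ∎

**Lemma 3 (Bridges).** *Let $\kappa>1$, fix $k$, and let $J$ be large. Define $\Pi$ from $W=\{J-k+1,\dots,J\}$, so that $\Pi=e^{-(\omega_k+o(1))L_J}$.*

*(a) $W$ carries a $(C\Pi^2,\ C/v_J)$-bridge.*

*(b) $W\cup\{J+1\}$ carries a $(Cv_J\Pi^3,\ C/v_J+Cv_J/v_{J+1})$-bridge.*

*Proof.* Here $n=2^k$ is fixed and $v_{j+1}/v_j\to0$. Every function of finitely many signs is multilinear, with coefficient norm at most its maximum modulus. Put $f_u(s)=e^{su}$. For a block $W'$ and a functional $\Lambda f=\mathbb E_0[\psi f'(S_{W'})-\chi f(S_{W'})]$, we have
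$$u\,\mathbb E[\psi\mid U=u]-\mathbb E[\chi\mid U=u]=\Lambda f_u/Z_{W'}(u). \tag{12}$$

For $m\in\{2,3\}$, the sum of the residues of $f/Q^m$ is a divided difference of $f$ of order $mn-1$. For $f=f_u$, its modulus is at most $e^{|u|}|u|^{mn-1}/(mn-1)!\le e^{2|u|}$. The sum equals
$$\sum_a\sum_{i<m}p_{a,i+1}f^{(i)}(a)/i!,$$
where the $p_{a,i}$ come from Lemma 2 with $g_a=1$. The coefficient of $f'(a)$ is
$$p_{a,2}=Q'(a)^{-2}\quad(m=2),\qquad p_{a,2}=-3Q'(a)^{-3}\sum_{b\ne a}\frac1{a-b}\quad(m=3).$$
The nodes form pairs at distance $2v_J$, and the partner of $a$ dominates the last sum. Both that term and $Q'(a)$ are positive at the upper node of a pair and negative at the lower node. So for either $m$, all the $p_{a,2}$ have the same sign and are of order $v_J^{2-m}\Pi^{-m}$.

Dividing by their sum and using (11), we obtain $\Lambda f=\sum_a\sum_{i<m}w_{a,i}f^{(i)}(a)$ with
$$\sum_aw_{a,1}=1,\qquad|w_{a,i}|\le Cv_J^{i-1},\qquad|\Lambda f_u|\le Cv_J^{m-2}\Pi^me^{2|u|}. \tag{13}$$
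For $m=2$ this has the form required in (12). Moreover, $\mathbb E[\psi\mid U=u]=\sum_aw_{a,1}e^{au}/Z_W(u)$ is within $o(1)e^{C|u|}$ of $1$. This proves (a).

For $m=3$, we use the next covariate to replace the second derivatives. Put $v'=v_{J+1}$ and
$$\ell_{a,i}f=\frac{f^{(i)}(a+v')+f^{(i)}(a-v')}2\quad(i=0,1),\qquad\ell_{a,2}f=\frac{f'(a+v')-f'(a-v')}{2v'}.$$
Let $|f|_*$ be the supremum of $|f|$ over the discs of Lemma 2. Cauchy's estimates give
$$v_J^i\,|\ell_{a,i}f-f^{(i)}(a)|\le C(v'/v_J)|f|_* .$$
For a polynomial $f$ of degree less than $3n$, apply Lemma 2 to its quadratic Taylor polynomials. This gives $|f|_*\le C\max_{a,i}v_J^i|f^{(i)}(a)|$. On these polynomials, the coordinates $v_J^i\ell_{a,i}f$ and $v_J^if^{(i)}(a)$ are therefore related by a matrix $\mathrm{Id}+o(1)$. Hence $\Lambda$ agrees on them with a functional
$$\tilde\Lambda=\sum_{a,i}\tilde w_{a,i}\ell_{a,i},\qquad\tilde w_{a,i}=w_{a,i}+o(v_J^{i-1}).$$

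Let $P_u$ be the Hermite interpolant of $f_u$. Then $\Lambda f_u=\Lambda P_u=\tilde\Lambda P_u$. The remainder $f_u-P_u$ is $Q^3$ times a divided difference of order $3n$, so $|f_u-P_u|_*\le C(v_J\Pi)^3e^{2|u|}$. Since $|\tilde\Lambda f|\le C|f|_*/v_J$, it follows from (13) that
$$|\tilde\Lambda f_u|\le Cv_J\Pi^3e^{2|u|}.$$

The functional $\tilde\Lambda$ has the form required in (12) for $W'=W\cup\{J+1\}$, with $|\chi|\le C/v_J$ and $|\psi|\le Cv_J/v'$. Finally,
$$\mathbb E[\psi\mid U=u]=\frac1{Z_{W'}(u)}\sum_ae^{au}\Big(\tilde w_{a,1}\cosh(v'u)+\tilde w_{a,2}\frac{\sinh(v'u)}{v'}\Big)$$
is within $o(1)e^{C|u|}$ of $1$. This proves (b). ∎

**Lemma 4 (Two hypotheses).** *Let $\sum_jv_j^2<\infty$, and let $\varphi_0$ be the standard normal density. For a bounded $\zeta$ supported in $[-1,1]$, put*
$$F(s)=\int\frac{e^{su}\varphi_0(u)}{Z(u)}du,\qquad D(s)=\int\frac{e^{su}\zeta(u)}{Z(u)}du,\qquad\mathcal E(\zeta)=\int\big[D^2+(D'+F)^2\big]d\nu .$$
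*There is a $c>0$ with the following property. If $0<\theta\le c/(1+\|\zeta\|_\infty)$ and $N\theta^2\mathcal E(\zeta)\le c$, then every estimator has $\mathbb P(|\hat\tau-\tau|\ge\theta)\ge1/3$ under some $G\in\mathcal G$ with $U$ standard normal.*

*Proof.* Put $\theta_t=(2t-1)\theta$ and
$$A_t(u)=\theta_t\zeta(u),\qquad B_t(u)=\theta_t\big(\varphi_0(u)+u\zeta(u)\big)+\theta^2\zeta(u).$$
Define a law $G_\theta$ whose part with $T=t$ is
$$\frac12\Big[\frac{\varphi_0(u)}2\,\delta_{2u}(dy)+\sum_{y_0=\pm1}\Big(\frac{\varphi_0(u)}4+\frac{A_t(u)+y_0B_t(u)}2\Big)\delta_{y_0}(dy)\Big]du .$$
For small $c$, all weights are nonnegative. The density of $(U,T)$ is $(\varphi_0+A_t)/2$, so $U$ is standard normal. Also,
$$\mathbb E[Y\mid U=u,T=t]=\frac{u\varphi_0+B_t}{\varphi_0+A_t}=u+\theta_t .$$
Since $Y^2\le4U^2+1$, we have $G_\theta\in\mathcal G$, with $\tau=2\theta$.

The observed laws under $G_\theta$ and $G_0$ differ only on $\{Y=\pm1\}$. There, with respect to fair signs and counting measure, $G_0$ gives the density $F(S)/8\ge F(0)/8$. Under $G_\theta$, this density changes by
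$$\tfrac14\big[\theta_tD+y\big(\theta_t(D'+F)+\theta^2D\big)\big](S).$$
The $\chi^2$ divergence for one subject is thus at most $C\theta^2\mathcal E(\zeta)$. For small $c$, the total variation distance between the two samples is at most $1/3$. Their effects differ by $2\theta$, so the two error probabilities sum to at least $2/3$. ∎

### A.5 Proof of Theorem 4

*Proof of Theorem 4.* Suppose (3) holds. We may take $I$ bounded. For a smooth $b$ compactly supported in $I$, consider the weight $b(S)/h(S)$. Set it to zero outside $I$, where $h=0$, and on a Lebesgue null set carrying the singular part of $\nu$. By (4),
$$\mathbb E\Big[1\{T=t\}\frac{b(S)}{h(S)}\Big]=\int bF_t,\qquad\mathbb E\Big[1\{T=t\}Y\frac{b(S)}{h(S)}\Big]=\int bM_t .$$
Both second moments are at most $C\int_I1/h$, since $\mathbb E[(1+Y^2)e^{sU}]$ is bounded on $I$. So sample means estimate these integrals at the rate $N^{-1/2}$. Integration by parts gives
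$$\int bM_t=c_t\int bF_t-\alpha\int b'F_t. \tag{14}$$

Use (14) for two nonzero, nonnegative functions $b_1,b_2$ with disjoint compact intervals as supports. The ratio $-\int b_i'F_t/\int b_iF_t$ is a weighted average of $(\log F_t)'$ over the support of $b_i$. On $I$, the function $F_t$ lies between two positive constants. Also $(\log F_t)''\ge c$ there, because it is the variance of a tilted law of $U$ that dominates a fixed multiple of Lebesgue measure on $[-1,1]$. The resulting $2\times2$ system for $(c_t,\alpha)$ is therefore uniformly nonsingular. Solving its sample version estimates $\tau=c_1-c_0$ at the rate $N^{-1/2}$.

Now suppose (3) fails. We claim that the pairs $(D,D')$ from Lemma 4 are dense in $L^2(\nu)\times L^2(\nu)$. Let $(\chi,\psi)$ be orthogonal to all of them. Then
$$\int\big(\chi(s)+u\psi(s)\big)e^{su}\,\nu(ds)=0$$
for almost every $u\in[-1,1]$. Since $\nu$ is sub-Gaussian, the left side is entire in $u$ and vanishes identically. Taking $u$ imaginary shows that $(\psi\nu)'=\chi\nu$ as distributions.

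It follows that $\psi\nu=w(s)\,ds$ for a right-continuous function $w$ of bounded variation, and $w=\psi h$ almost everywhere. If $w$ were nonzero at some point, then $|w|\ge c$ on some interval $I$. This would give
$$c^2\int_I\frac{ds}{h(s)}\le\int\psi^2\,d\nu<\infty,$$
a contradiction. Hence $w=0$, so $\psi=\chi=0$ in $L^2(\nu)$. This proves the claim.

Next, $F\in L^2(\nu)$. Indeed, $\int F^2d\nu\le\iint Z(u+u')\varphi_0(u)\varphi_0(u')\,du\,du'$, and $\log Z(u)=o(u^2)$ by square summability. Approximating $(0,-F)$ therefore gives $\inf_\zeta\mathcal E(\zeta)=0$.

For any $M$, choose $\zeta$ with $M^2\mathcal E(\zeta)\le c$. Lemma 4 then applies with $\theta=M/\sqrt N$ for all large $N$. So the rate $N^{-1/2}$ is not attainable. ∎

### A.6 Proof of Theorem 5

*Proof of Theorem 5.* Discard all covariates outside the subfamily, and put $\mathcal W=\{w:|w_j|\le K_0j^{-3}\text{ for all }j\}$. Let $\mathcal F$ consist of the test functions
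$$1\{T=t\}\,g\,b(\langle w,X\rangle),\qquad t\in\{0,1\},\quad w\in\mathcal W,\quad g\in\{1,\ Y,\ X_1,\ X_2/2,\ X_3/3,\dots\},$$
where $b$ is $1$-Lipschitz and bounded by $1$. Let $d$ be the distance between laws given by the supremum over $\mathcal F$ of the difference of expectations.

The $\ell^1$ entropy of $\mathcal W$ is $O(\epsilon^{-1/2}\log(1/\epsilon))$. The uniform entropy of the functions $b$ on a bounded interval is $O(1/\epsilon)$. So $\mathcal F$ has $L^2$ bracketing entropy $O(1/\epsilon)$ and envelope $1+|Y|$. The bracketing maximal inequality [16, Corollary 19.35] shows that the expected distance between the empirical and true laws is $O(N^{-1/2})$, uniformly over $\mathcal G$.

Choose $(w,\tilde G)\in\mathcal W\times\mathcal G$ whose observed law minimizes the distance to the empirical law, up to $1/N$. Report its effect $\tilde\tau$. It suffices to prove that every candidate at distance $d$ from the law generated by $(v,G)$ satisfies
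$$|\tilde\tau-\tau|\le Cd. \tag{15}$$

Suppose (15) fails with every constant along some sequence of candidates and true laws. Effects are bounded, so $d\to0$. We suppress the sequence index and mark candidate quantities with a tilde. By compactness of $\mathcal W$ and Montel's theorem, pass to a subsequence on which $w\to w^*$ in $\ell^1$, $F_0\to\Phi$ and $\tilde F_0\to\tilde\Phi$. The last two limits are locally uniform on $\mathbb C$, and both are strictly convex on $\mathbb R$.

*Step 1: the limiting loadings are proportional to $v$.* The test functions determine the law of $(X,T)$. By (4) and continuity,
$$\Phi(S(x))=\tilde\Phi(\langle w^*,x\rangle)\quad\text{for every sign sequence }x .$$
The left side is not constant, and $\tilde\Phi'$ has at most one zero. So on some cylinder, obtained by fixing finitely many initial signs, $\langle w^*,x\rangle=\phi(S(x))$ for a function $\phi$ analytic on an interval.

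Flipping $x_k$ and letting $k\to\infty$ gives $\phi'(S(x))=\lim_kw_k^*/v_k$ throughout this cylinder. Its image under $S$ has accumulation points, so $\phi(s)=as+a_0$. Consequently, $w_k^*=av_k$ for large $k$ and $\Phi(s)=\tilde\Phi(as+a_0)$ for all $s$. In particular, $a\ne0$.

On any other cylinder of the same depth, $\langle w^*-av,x\rangle$ is a constant $a_1$. Analytic continuation gives $\tilde\Phi(as+a_1)=\tilde\Phi(as+a_0)$ for all $s$. A strictly convex function is not periodic, so $a_1=a_0$. The linear form $\langle w^*-av,x\rangle$ is therefore constant, which forces $w^*=av$ and $a_0=0$.

Rescale each candidate's loadings and confounder so that $w_1=v_1$. This changes neither its observed law nor its effect. Now $\tilde F_0\to\Phi$. The difference $\Delta=w-v$ tends to zero coordinatewise, with $\Delta_1=0$ and $|\Delta_k|\le Ck^{-3}$. Put $\|\Delta\|_*=\sup_k|\Delta_k|/k$. Dominated convergence gives
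$$\|\Delta\|_2^2\le\|\Delta\|_*\sum_kk|\Delta_k|=o(\|\Delta\|_*). \tag{16}$$

*Step 2: $\|\Delta\|_*\le Cd$.* Each of the two group densities is positive on an open dense subset of its supporting interval. Their convolution $h$ is therefore positive in the interior of its support. Choose an open interval $I$ with closure in this interior and $\nu(I)>1/2$. Let $b_0\ge0$ be smooth and positive exactly on $I$.

Removing covariate $k$ leaves one group intact. So the densities $h_{-k}$ of $S-v_kX_k$ under fair signs are bounded in $C^2$, uniformly in $k$. Hence
$$m_k(s)=\mathbb E_0[X_k\mid S=s]=\frac{h_{-k}(s-v_k)-h_{-k}(s+v_k)}{2h(s)}$$
satisfies $\|m_k\|_{C^1(I)}\le C|v_k|$.

Compare the two laws using $1\{T=0\}(X_k-m_k(S))(b_0\Phi')(S)$. Its expectations differ by at most $Ckd$. Under $\mathbb E_0$, the factor $X_k-m_k(S)$ is orthogonal to every function of $S$. Expanding $\tilde F_0(S+\langle\Delta,X\rangle)$ to first order therefore gives
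$$\big\|\mathcal I[\Phi'\tilde F_0']\,\Delta\big\|_*\le C(d+\|\Delta\|_2^2), \tag{17}$$
where
$$\mathcal I[g]_{kj}=\mathbb E_0\big[(b_0g)(S)\,\big(X_kX_j-m_k(S)m_j(S)\big)\big].$$

For $j\ne k$, taking two finite differences shows that $|\mathbb E_0[X_kX_jf(S)]|\le|v_kv_j|\,\|f''\|_\infty$. So $\mathcal I[g]$ is $\mathbb E_0[(b_0g)(S)]$ times the identity, plus a matrix with entries at most $C\|g\|_{C^2(I)}|v_kv_j|$ in absolute value. Because $\sum_jj|v_j|<\infty$, this matrix defines a compact operator on the sequence space with norm $\|\cdot\|_*$. The same bounds show that $\mathcal I[\Phi'\tilde F_0']$ converges in operator norm to $\mathcal I=\mathcal I[\Phi'^2]$. The multiple of the identity in $\mathcal I$ is positive.

Suppose $\mathcal Iy=0$ and $\|y\|_*<\infty$. Then $|y_k|\le C|v_k|$, so $\phi=\sum_ky_km_k$ is $C^1$ on $I$, and
$$0=y^\top\mathcal Iy=\mathbb E_0\big[(b_0\Phi'^2)(S)\,\big(\langle y,X\rangle-\phi(S)\big)^2\big].$$
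By continuity, $\langle y,x\rangle=\phi(S(x))$ whenever $S(x)\in I$. Every point of $I$ is a value of $S$. Flipping distant signs as in Step 1 shows that $\phi'$ equals a constant $a'$ on $I$. Thus $\langle y-a'v,X\rangle$ takes one value with probability greater than $1/2$. A nonzero linear form in fair signs cannot do this, so $y=a'v$.

The operator $\mathcal I$ is therefore injective on the closed subspace $\{y_1=0\}$. A nonzero multiple of the identity plus a compact operator is bounded below on any closed subspace where it is injective. Together with (16) and (17), this gives $\|\Delta\|_*\le Cd$.

*Step 3: the effect.* Let $b$ be smooth and compactly supported in $I$, and let $\tilde H$ be $\tilde F_t$ or $\tilde M_t$. Since $|\mathbb E_0[X_jf(S)]|\le|v_j|\,\|f'\|_\infty$, a first-order expansion gives
$$\mathbb E_0\Big[\frac{b(S)}{h(S)}\tilde H(S+\langle\Delta,X\rangle)\Big]=\int b\tilde H+O\Big(\sum_j|v_j\Delta_j|+\|\Delta\|_2^2\Big)=\int b\tilde H+O(d).$$
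The function $b/h$ is bounded and Lipschitz, so a fixed multiple of it is admissible in $\mathcal F$. Hence
$$\int b(\tilde F_t-F_t)=O(d),\qquad\int b(\tilde M_t-M_t)=O(d).$$
The true and candidate versions of the system (14) thus differ by $O(d)$. The true system is uniformly nonsingular, so $|\tilde c_t-c_t|\le Cd$. This proves (15) along the subsequence, a contradiction. ∎

### A.7 Proof of Corollary 1

*Proof of Corollary 1.* We use one elementary fact. If the loadings are summable and each $|v_j|$ is at most the sum of the later absolute loadings, then the support of $\nu$ is an interval. To represent a given point, choose each sign to agree with the sign of the current remainder.

(a) Fix an integer $m\ge3/a$. Keep the covariates with indices $i^m$, $i\ge i_0$, and split them by the parity of $i$. Their loadings have order $i^{-am}$. In each group, the sum of the later absolute loadings has order $i^{1-am}$. So both supports are intervals if $i_0$ is large.

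Using $\cos y\le e^{-y^2/2}$ for $|y|\le1$, the characteristic function of each group has modulus at most $\exp(-c|\xi|^{1/(am)})$ for large $|\xi|$. Both densities are therefore smooth, and Theorem 5 applies.

(b) Let $\nu_\lambda$ be the law of $\sum_j\pm\lambda^j$. It is singular for $\lambda<1/2$, since its support is Lebesgue null. For $\lambda=2^{-1/k}$, it is a convolution of $k$ uniform laws. We also use three published results:

- If $1/\lambda\in(1,2)$ is a Pisot number, then $\nu_\lambda$ is singular [17].
- For almost every $\lambda<1$ sufficiently close to $1$, $\nu_\lambda$ has a $C^2$ density [18].
- For almost every $\lambda\in(1/2,1)$, $\nu_\lambda$ has an $L^2$ density [19].

The first three rows of the table follow from Theorem 4.

Splitting the indices by parity writes $\nu_\lambda$ as a convolution of two rescaled copies of $\nu_{\lambda^2}$. A convolution of two $L^2$ densities is continuous, so it satisfies (3). This gives the fourth row.

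In the last row, $\nu_{\lambda^2}$ has a $C^2$ density, either as a convolution of four uniform laws or by [18]. Its support is an interval because $\lambda^2\ge1/2$. Theorem 5 applies. ∎
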